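# Exact Stochastic Objectives for Optimal Transport: Rigidity of the Semi-dual in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic solvers for continuous optimal transport (OT) typically regularize the problem, solve an inner problem to evaluate a $c$-transform, or give up concavity. We show that these compromises are forced in dimension $d\ge2$. Consider an objective computed from a fixed number of samples and concave in the potential for each sample. Call it exact if the unregularized Kantorovich potential maximizes its expectation, for all smooth problems near one regular problem. *(i)* On this neighborhood, the expectation of every exact objective of one potential is a nonnegative multiple of the semi-dual, plus a constant. This is false for $d=1$. *(ii)* An exact unconstrained objective of two potentials that evaluates them and finitely many derivatives at finitely many points cannot distinguish any two conjugate pairs in the neighborhood. For the quadratic cost and a fixed number of function values, controlling the squared error of the map up to a bias $\delta$ requires a Lipschitz constant of order $\delta^{-d/2}$, and this is sharp. *(iii)* The obstruction disappears for time-dependent potentials. For the quadratic cost and densities on a cube with a known upper bound, kernel stochastic gradient ascent then solves the unregularized problem with no inner problem. If the Brenier potential is also uniformly convex and sufficiently smooth, it estimates the cost at the parametric rate in nearly linear time.

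## 1 Introduction

Genevay, Cuturi, Peyré and Bach [1] observed that dual OT problems are expectations, and can therefore be solved from a stream of samples. They use two objectives. The first is the semi-dual
$$J(u)=\mathbb E\,[u(X)+u^c(Y)],\qquad u^c(y)=\min_x\ c(x,y)-u(x).$$
It has no regularization bias, but each evaluation is an optimization problem over the ground space. The second is the entropic dual, which needs only the two numbers $u(X)$ and $v(Y)$ but solves a regularized problem. For two continuous measures, [1] uses the second objective, noting that the constraint in the unregularized dual prevents it from being written as an unconstrained expectation.

That remark concerns one formula. Another formula might use several samples, derivatives of the potentials, or extra random evaluation points, and be at once concave, cheap and exact. Such a formula exists on the real line. This article shows that none exists in higher dimension, by determining all exact concave objectives of one potential. It also shows how to change the unknown so that the program of [1] applies without regularization.

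**Previous works.** Continuous solvers have kept the regularization [2, 3], approximated the $c$-transform by an inner solver or an adversary [4, 5, 6], or used non-convex penalties [7, 8]. Particular unregularized losses, notably minibatch OT, are known to be biased [9, 10]. These results examine one objective at a time, and we know of no earlier classification.

The closest precedent is in the theory of scoring rules. Bernardo [11] characterized the logarithmic score as the only local proper score, and Parry, Dawid and Lauritzen [12] described the further scores that appear when derivatives are allowed. Losses with several observations are studied in [13]. For OT, neither derivatives nor additional observations will turn out to help. Our first step uses a classical polarization argument for unbiased estimation [14].

The time-dependent objective of Section 5 combines known ingredients: the dual of the Benamou–Brenier problem [15], McCann's density bound [16], and the hinge dual of a density constraint [17]. We do not claim this duality as new. Hamilton–Jacobi penalties have also been used as regularizers [18]. For very smooth densities, Vacher et al. [19] reach accuracy $\delta$ on the cost with $\tilde O(\delta^{-2})$ samples and $\tilde O(\delta^{-4})$ operations.

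**Contributions.** Theorem 1 is the main result. For $d\ge2$, a regular cost and any fixed batch size, it identifies every exact concave objective of one potential with the semi-dual, near the reference problem. The objective may be any integrable measurable function of the samples. Theorem 2 rules out informative exact objectives of two potentials that use finitely many evaluations. Theorem 3 quantifies the price of approximate exactness for the quadratic cost. Theorem 4 gives an unregularized kernel method for that cost and bounded densities. Under a smoothness assumption it needs $\tilde O(\delta^{-2})$ operations, with constants that depend on the dimension.

**Notations.** We write $T_\#\mu$ for a push-forward and $Df(p)$ for a Gateaux derivative. For points, "a.e." refers to Lebesgue measure. A set of potentials is *negligible* if the random series of Appendix A avoid it almost surely. The complement of a negligible set is dense.

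## 2 Optimal Transport: Exact Stochastic Formulations

**Regular problems.** Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be bounded connected open sets, and let $c$ be smooth. Fix a smooth diffeomorphism $T_0$ between neighborhoods of their closures, with $T_0(\mathcal X)=\mathcal Y$. Assume that, on these neighborhoods, there are smooth $u_0,v_0$ and $\alpha>0$ with
$$c(x,y)-u_0(x)-v_0(y)\ge\alpha|y-T_0(x)|^2,\quad\text{with equality if }y=T_0(x).\tag{1}$$
This covers the quadratic cost with a smooth uniformly convex Brenier potential. On small domains, it covers every cost with $\det\nabla^2_{xy}c\neq0$.

Fix any $k\ge3$. Let $E$ and $E'$ be the closures of $C_c^\infty(\mathcal X)$ and $C_c^\infty(\mathcal Y)$ in $C^k$. Let $\mathcal U$ be a sufficiently small open ball around $u_0$ in $u_0+E$. The following facts hold for $u\in\mathcal U$ (Appendix A).

- **(G1)** For $y\in\mathcal Y$, the function $c(\cdot,y)-u$ has a unique minimizer $S_u(y)\in\mathcal X$. The map $S_u$ is a diffeomorphism, with inverse $T_u$, and both have bounded Jacobians. The map $u\mapsto u^c\in v_0+E'$ is continuous.
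- **(G2)** Put $z=S_u(y)$. In a direction $h\in E$, the derivative of $u^c(y)$ is $-h(z)$. The derivative of $S_u(y)$ is $Q^{-1}\nabla h(z)$, where $Q=\nabla_x^2(c-u)(z,y)\succ0$.
- **(G3)** $T_u(x)$ and $\nabla u(x)$ determine each other, as do $S_u(y)$ and $\nabla u^c(y)$. Thus $\{u:T_u(x)=y\}$, if nonempty, is the trace on $\mathcal U$ of an affine subspace of codimension $d$.

Fix a probability density $\mu_0$, smooth and positive on $\overline{\mathcal X}$. Let $\mathcal D$ be the set of probability densities $\mu_0+g$, with $g\in C_c^\infty(\mathcal X)$ in an arbitrarily small $C^k$ ball. The *test problems* are the pairs $(\mu,T_{u_*\#}\mu)$ with $\mu\in\mathcal D$ and $u_*\in\mathcal U$. The function $u_*$ is a Kantorovich potential of this pair.

**Stochastic objectives.** Fix $m\ge1$ and put $N=2m$. A batch is
$$\omega=(x_1,\dots,x_m,y_{m+1},\dots,y_N).$$
Within a batch, $i$ indexes the first $m$ points and $j$ the others. An independent seed $\zeta$, with a fixed law, carries any internal randomness.

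An *objective* is a measurable function $f(p;\omega,\zeta)$ that is concave in $p$. We assume that the supremum of $|f|$ over any bounded set of parameters is integrable in $(\omega,\zeta)$. By concavity, $f$ is then locally Lipschitz in $p$, with an integrable constant. Its expectation under $\omega\sim\mu^{\otimes m}\otimes\nu^{\otimes m}$ is denoted by $F(p;\mu,\nu)$. We consider two cases.

- *One potential.* The parameter ranges over $\mathcal U$. We put $p(u)=u$, $A=\{x_i\}$ and $B=\{y_j\}$.
- *Two potentials.* The parameter $(u,v)$ ranges over all of $(u_0+E)\times(v_0+E')$, and $p(u)=(u,u^c)$. In this case we require $f$ to be *local*: it depends only on the derivatives of order at most $k-2$ of $u$ and $v$ on finite sets $A\subset\mathcal X$ and $B\subset\mathcal Y$, determined by $(\omega,\zeta)$. We enlarge these sets so that they contain the $x_i$ and the $y_j$.

**Definition.** An objective is *exact* if $p(u_*)$ maximizes $F(\cdot\,;\mu,T_{u_*\#}\mu)$ for every test problem.

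By continuity, it is enough to require this for $u_*\in C^\infty$. We do not require the maximum to equal the transport cost.

**Example ($d=1$).** For $c=|x-y|^2/2$, let $Z$ be uniform on $\mathcal X$, put $t=Z-u'(Z)$, and set
$$f(u)=t\,\mathbf 1_{X\le Z}-(t-Y)_+.\tag{2}$$
Given $Z=z$, the expectation is maximal exactly when $\nu(-\infty,t]=\mu(-\infty,z]$. So (2) is exact and identifies the optimal map, using one derivative evaluation.

**Reduction to finite matchings.** For $(x,y)\in\mathcal X^N\times\mathcal Y^N$ and a permutation $\sigma$ of $\{1,\dots,N\}$, define
$$\mathcal L(x,y)=\{u\in\mathcal U:\ T_u(x_l)=y_l\text{ for all }l\le N\},$$
$$\omega_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(m)},y_{\sigma(m+1)},\dots,y_{\sigma(N)}).$$
Let $\mathcal U_{\omega,\zeta}=\{u\in\mathcal U:S_u(B)\cap A=\emptyset\}$. This is a ball with finitely many affine subspaces of codimension $d$ removed, so **it is connected when $d\ge2$**.

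Call $u$ *regular* for $(\omega,\zeta)$ if $u\in\mathcal U_{\omega,\zeta}$ and $Df(p(u);\omega,\zeta)$ exists. Two elements of $\mathcal U_{\omega,\zeta}$ lie in the same *fiber* if they have the same images $T_u(x_i)$ and the same preimages $S_u(y_j)$.

**Proposition 1.** *Let $f$ be exact.*

*(a) For a.e. $(x,y)$, there is a dense subset $\mathcal L^\circ(x,y)$ of $\mathcal L(x,y)$ whose elements are regular for $(\omega_\sigma,\zeta)$, for all $\sigma$ and a.e. $\zeta$, and satisfy*
$$\sum_\sigma\mathbb E_\zeta\,Df(p(u);\omega_\sigma,\zeta)=0.\tag{3}$$

*(b) For a.e. $(\omega,\zeta)$, the function $f$ is affine on $[p(u),p(u')]$ whenever $u$ and $u'$ lie in the same fiber.*

*Proof.* By Appendix A, outside a negligible set $\mathcal N$, every $u$ is regular for a.e. $(\omega,\zeta)$. Fix such a $u$ and a direction $h$. Exactness and dominated convergence give
$$\int\mathbb E_\zeta\,Df\big(p(u);x_1,\dots,x_m,T_ux_{m+1},\dots,T_ux_N,\zeta\big)h\ d\mu^{\otimes N}(x)=0\qquad(\mu\in\mathcal D).$$
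The left side is a homogeneous polynomial in $\mu$. It therefore vanishes on the linear span of $\mathcal D$ and, by bounded a.e. approximation, on all bounded functions. By polarization, the symmetrized integrand vanishes a.e. Taking countably many directions, we obtain regularity and (3) at $y=(T_ux_l)_l$, for a.e. $x$.

We now let $y$ vary. Choose rational balls $B_1,\dots,B_N$ with disjoint closures in $\mathcal X$, and cutoffs $\chi_l$ with disjoint supports and $\chi_l=1$ on $B_l$. Put
$$u_\eta(z)=u(z)+\sum_l\chi_l(z)\,\eta_l\cdot z.$$
There are countably many such families. By Appendix A, there is a countable dense set of base points $u$ such that, in every family, $u_\eta\notin\mathcal N$ for a.e. $\eta$.

The map $(x,\eta)\mapsto(x,(T_{u_\eta}x_l)_l)$ is $C^1$ between spaces of equal dimension, so it sends null sets to null sets. Hence, for a.e. $(x,y)$, every such $u_\eta$ in $\mathcal L(x,y)$ has the properties in (a). These potentials are dense in $\mathcal L(x,y)$: approximate a given element by a base point, and use $\eta$ to correct the gradients at the $x_l$. This proves (a).

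By (3) and continuity, all points of $p(\mathcal L(x,y))$ maximize the concave function $\sum_\sigma\mathbb E_\zeta f(\cdot\,;\omega_\sigma,\zeta)$. This function is constant on the segments joining them. If a sum or integral of concave functions is affine on a segment, almost every term is affine there. Using countably many segments and continuity, we obtain (b) for a.e. value of $((T_ux_i)_i,(S_uy_j)_j)$.

By (G2), this last map is a submersion on $\mathcal U_{\omega,\zeta}$. Any pair in a common fiber is thus a limit of pairs for which (b) holds. ∎

We also need an elementary fact about concave functions.

**Lemma 1.** *Let $g$ be continuous and concave on an open convex set, with supergradients $\Lambda$ at $p$ and $\Lambda'$ at $p'$. If $g$ is affine on $[p-h,p+h]$, then*
$$|(\Lambda-\Lambda')h|\le(\Lambda'-\Lambda)(p-p').\tag{4}$$
*If $g$ is affine in the direction $h$ near every point of a connected open set, then $\Lambda h$ is constant on that set.*

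*Proof.* The functional $\Lambda$ is also a supergradient at $p\pm h$. Monotonicity gives $(\Lambda-\Lambda')(p\pm h-p')\le0$, which is (4).

For the second claim, work in a small ball and rescale $h$. Divide $[p,p']$ into $n$ equal parts and add the inequalities (4). The right sides sum to $(\Lambda'-\Lambda)(p-p')/n$, which tends to zero. ∎

## 3 Objectives with One Potential

**Theorem 1 (Rigidity of the semi-dual).** *Let $d\ge2$, and let $f$ be an exact objective of one potential.*

*(a) For a.e. $(\omega,\zeta)$, there are numbers $\lambda_j\ge0$ and a continuous affine functional $a$ such that*
$$f(u;\omega,\zeta)=\sum_j\lambda_j\,u^c(y_j)+a(u)\qquad(u\in\mathcal U).\tag{5}$$

*(b) For every test problem $(\mu,\nu)$, there are $\kappa\ge0$ and $\kappa'\in\mathbb R$, depending on the problem, such that*
$$F(u;\mu,\nu)=\kappa\Big(\int u\,d\mu+\int u^c\,d\nu\Big)+\kappa'\qquad(u\in\mathcal U).$$

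*Proof.* In Steps 1 and 2, fix $(\omega,\zeta)$ satisfying Proposition 1(b), with distinct $x_i$ and distinct $y_j$. Write $z_j(u)=S_u(y_j)$, let $z(u)$ be the set of these points, and put $\Lambda_u=Df(u)$ for regular $u$. Elements of $E^*$ are distributions of order at most $k$.

**Step 1: the derivative varies only at finitely many points.** Let $u_1,u_2$ be regular, and let $w\notin z(u_1)\cup z(u_2)$. Since $d\ge2$, some path from $u_1$ to $u_2$ in $\mathcal U_{\omega,\zeta}$ avoids the sets $\{z_j=w\}$. Along this path, the $z_j$ avoid a neighborhood of $w$.

Let $h$ be supported close enough to $w$, with $\nabla h(x_i)=0$ for all $i$. Near the path, adding a small multiple of $h$ preserves fibers. Lemma 1 gives $\Lambda_{u_1}h=\Lambda_{u_2}h$.

Now choose regular $u_1,u_2$ with $z(u_1)\cap z(u_2)=\emptyset$. Choose a cutoff $\chi$ equal to $1$ near $z(u_1)$ and to $0$ near $z(u_2)$ and the $x_i$. Set
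$$\Lambda^0h=\Lambda_{u_2}(\chi h)+\Lambda_{u_1}((1-\chi)h).$$
For every regular $u$, the distribution $\Lambda_u-\Lambda^0$ is supported on $z(u)\cup\{x_i\}$. Near $x_i$, it vanishes on functions with zero gradient at $x_i$. Therefore
$$\Lambda_uh=\Lambda^0h+\sum_j\sum_{|\beta|\le k}a_{j\beta}(u)\,\partial^\beta h(z_j(u))+\sum_ib_i(u)\cdot\nabla h(x_i).$$

**Step 2: no derivatives occur at $z_j$.** Fix $j$. Let $n$ be the largest order $|\beta|$ for which $a_{j\beta}(u)\ne0$ at some regular $u$, and fix such a $u$. Suppose that $n\ge1$.

Choose $e\in E$ with $\nabla e(z_j(u))\neq0$. By density, there are regular potentials $u_t=u+te+o(t)$. By (G2),
$$z_j(u_t)=z_j(u)+tw+o(t),\qquad w\ne0.$$
Since $f$ is concave and differentiable at $u$, the bounded family $\Lambda_{u_t}$ converges weakly-$*$ to $\Lambda_u$. In particular, $a_{j\beta}(u_t)\to a_{j\beta}(u)$. If $\nabla h$ vanishes at the $x_i$ and on $z(u)$, then (4), applied to a small multiple of $h$, gives
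$$(\Lambda_{u_t}-\Lambda_u)h=o(t).$$

Take $h$ supported near $z_j(u)$ and equal, in a smaller neighborhood, to $(\xi\cdot(x-z_j(u)))^{n+1}$. Its derivatives of order at most $n$ vanish at $z_j(u)$. Hence
$$(\Lambda_{u_t}-\Lambda_u)h=t\,(n+1)!\,(\xi\cdot w)\sum_{|\beta|=n}a_{j\beta}(u)\,\xi^\beta+o(t).$$
The coefficient of $t$ is nonzero for generic $\xi$, a contradiction.

So only $a_{j0}$ remains. Apply Lemma 1 to a cutoff equal to $1$ near $z_j$. It shows that $a_{j0}$ is constant near every point of the connected set $\mathcal U_{\omega,\zeta}$. Calling this constant $-\lambda_j$, we have
$$\Lambda_uh=\Lambda^0h-\sum_j\lambda_j\,h(z_j(u))+\sum_ib_i(u)\cdot\nabla h(x_i).\tag{6}$$

**Step 3: the $b_i$ are constant.** The average $\bar f=\mathbb E_\zeta f$ is also an exact objective. It satisfies (6), with coefficients that we mark with a bar.

Take $(x,y)$ as in Proposition 1, and let $y'$ be obtained by replacing $y_1$ with $y_1'$. Write $r=(x_l,y_l)_{l\ge2}$, and let $\omega'_\sigma$ be the batches of $(x,y')$. Let $\Sigma_x$ be the set of permutations whose batch contains $x_1$. Let $\Sigma_y$ be the remaining permutations, whose batch contains $y_1$. Define
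$$\Gamma=\sum_{\sigma\in\Sigma_y}\big(\bar\Lambda^0(\omega_\sigma)-\bar\Lambda^0(\omega'_\sigma)\big).$$
Let $\ell(y_1,r)$ be the sum over $\Sigma_y$ of the coefficients $\bar\lambda$ attached to $y_1$. **Neither $\Gamma$ nor $\ell$ depends on $x_1$.**

Suppose that $u\in\mathcal L^\circ(x,y)$ and $u'\in\mathcal L^\circ(x,y')$. Subtract their identities (3). For $h$ vanishing near $x_2,\dots,x_N$, formula (6) gives
$$\Gamma h-\big(\ell(y_1,r)-\ell(y_1',r)\big)h(x_1)+b\cdot\nabla h(x_1)=0.\tag{7}$$
Here $b$ is the sum over $\Sigma_x$ of the differences $\bar b(u)-\bar b(u')$ attached to $x_1$.

Thus the existence of one such pair forces $\Gamma$ to have finite support. Given $(y_1,y_1',r)$, we may discard the finitely many $x_1$ in that support. For all other $x_1$, equation (7) implies
$$b=0,\qquad\ell(y_1,r)=\ell(y_1',r).\tag{8}$$

The gradient of $u-u'$ vanishes at $x_2,\dots,x_N$. By (6) and (8),
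$$\sum_{\sigma\in\Sigma_x}\mathbb E_\zeta\big(Df(u;\omega_\sigma,\zeta)-Df(u';\omega_\sigma,\zeta)\big)(u-u')=b\cdot\nabla(u-u')(x_1)=0.\tag{9}$$
Every integrand is nonpositive by concavity. So almost every one vanishes, and the corresponding $f$ is affine on $[u,u']$.

Affinity on these segments can be tested on the countable families used in Proposition 1. Each $\bar\lambda_j$ is a difference of two directional derivatives, by (6). Both are thus measurable, and Fubini's theorem applies without a measurable choice of $\bar\Lambda^0$.

Passing to limits as in Proposition 1(b), we conclude the following for a.e. $(\omega,\zeta)$. The function $f$ is affine between any two potentials whose fibers differ only in $T_u(x_1)$. Lemma 1, with $h$ supported near $x_1$, shows that $b_1$ is locally constant and hence constant. The same holds for every $b_i$.

By (6) and (G2), the locally Lipschitz function $f-\sum_j\lambda_ju^c(y_j)$ has a constant derivative outside a negligible set. It is therefore affine, which is (5). In a direction $h$ supported near $z_j$, the second derivative of $f$ is
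$$-\lambda_j\,\nabla h(z_j)\cdot Q^{-1}\nabla h(z_j).\tag{10}$$
Concavity gives $\lambda_j\ge0$, and (a) is proved.

**Step 4: the expected weight is constant.** Fix a test problem with potential $u_*$. By (5), $F$ is differentiable, and exactness gives $DF(u_*)=0$. Subtracting the tangent at $u_*$ from each sample objective, we get
$$F(u_*)-F(u)=\int w(y)\,\Delta_u(y)\,d\nu(y),\tag{11}$$
where
$$w(y)=\sum_j\mathbb E[\bar\lambda_j\mid y_j=y],\qquad\Delta_u=u_*^c-u^c-(u-u_*)\circ S_{u_*}\ge0.$$
Countably many sets $\{\Delta_u>0\}$ cover $\mathcal Y$, so $w$ is finite a.e. Moreover $\int\Delta_u\,d\nu=J(u_*)-J(u)$. It remains to show that $w$ is constant.

Let $R$ be the open set of lists $r=(x_l,y_l)_{l\ge2}$, with distinct $x_l$, that are matched by some $T_u$ with $u\in\mathcal U$. Fix $r\in R$, such a $u$, and $\hat y\in\mathcal Y\setminus\{y_2,\dots,y_N\}$. For $(x_1,y_1,y_1')$ near $(S_u\hat y,\hat y,\hat y)$, both sets $\mathcal L$ in Step 3 are nonempty. By (8), for a.e. $r\in R$, the function $\ell(\cdot,r)$ is a.e. locally constant on the connected set $\mathcal Y\setminus\{y_2,\dots,y_N\}$. So it is a.e. constant.

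Each term of $\ell(y,r)$ uses only one point from each pair $(x_l,y_l)$. Hence, for every coupling $\pi$ of $\mu$ and $\nu$,
$$\int\ell(y,r)\,d\pi^{\otimes(N-1)}(r)=(N-1)!\;w(y),$$
and the law of each term does not depend on $\pi$.

Choose absolutely continuous couplings $\pi_n$ converging weakly to $(\mathrm{id},T_{u_*})_\#\mu$. For example, partition $\mathcal X$ into small cells and couple each cell independently with its image. The set $R$ is open and has full measure in the limit, so $\pi_n^{\otimes(N-1)}(R^c)\to0$. Each term of $\ell$ has a fixed integrable law, so its integral over $R^c$ tends to zero. It follows that $w(y)=w(y')$ for a.e. $y,y'$. With (11), this proves (b). ∎

**Consequence for solvers.** The next statement applies even to objectives defined only near $u_0$, for instance only on convex Brenier potentials.

**Corollary 1.** *In Theorem 1, suppose that for each $(\omega,\zeta)$ the value of $f$ can be computed with a bounded number of evaluations of $u$ and its derivatives, at adaptively chosen points. Then $F$ is constant on $\mathcal U$ for every test problem.*

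*Proof.* Fix $(\omega,\zeta)$ and answer the queries as follows. At a new point $w\in\mathcal X$, choose $u\in\mathcal U$ consistent with the earlier answers and with $T_u(w)\notin\{y_j\}$. This is possible by perturbing $\nabla u(w)$. Reveal all derivatives of this $u$ at $w$.

At the end, $f$ is constant on the set of consistent potentials. For these potentials, none of the points $z_j$ has been queried. Perturbing near $z_j$ and using (10) gives $\lambda_j=0$. Thus $F$ is affine and has an interior maximum. ∎

For the quadratic cost, this excludes every convex regression of $T_u(x_i)$ on targets computed from a fixed-size batch, however the targets are chosen.

## 4 Objectives with Two Potentials

The entropic dual of [1] is local, and its maximizer solves the regularized problem. We now show that this has no counterpart without regularization.

Adaptive evaluation points add nothing in this setting. Run an adaptive procedure at $(u_0,v_0)$. Then $f$ is constant on the affine subspace of parameters giving the same answers. A finite concave function on a whole space that is constant on an affine subspace is constant on each of its translates. So the points queried in that one run suffice for every parameter.

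**Theorem 2.** *Let $d\ge2$, and let $f$ be an exact local objective of two potentials. For every test problem, $u\mapsto F(u,u^c;\mu,\nu)$ is constant on $\mathcal U$.*

*Proof.* Fix $(\omega,\zeta)$. Write $f=g\circ\mathcal J$, where $\mathcal J$ lists the evaluated derivatives and $g$ is concave on a Euclidean space. On $\mathcal U_{\omega,\zeta}$, the map $u\mapsto\mathcal J(u,u^c)$ is a submersion (Appendix A). Its image $O$ is open and connected.

By Proposition 1(b) and (G3), near every point of $O$ the function $g$ is affine in all directions that fix the coordinates $\nabla u(x_i)$ and $\nabla v(y_j)$. By Lemma 1, its slopes in those directions are constant on $O$. Consequently, the $u$-component of $Df(p(u))$ has the form (6) with $\lambda_j=0$. The $v$-component has the analogous form, varying only in the coefficients of $\nabla v(y_j)$. The same is true after averaging over $\zeta$, at potentials that are regular for a.e. $\zeta$.

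Apply Step 3 above to the $u$-component of (3). It again gives $b=0$. Identity (9) holds with $p(u),p(u')$ in place of $u,u'$. Indeed, the $v$-components contribute nothing, because $\nabla u^c(y_l)=\nabla u'^c(y_l)$ for $l\ge2$. As before, $g$ is locally affine in each $\nabla u(x_i)$.

Exchanging the two marginals, and varying $x_1$ instead of $y_1$, gives the same conclusion for each $\nabla v(y_j)$. By Lemma 1, $g$ has a constant gradient on $O$.

Thus, for $u_*\notin\mathcal N$ and a.e. $(\omega,\zeta)$,
$$f(p(u))-f(p(u_*))=Df(p(u_*))\big(p(u)-p(u_*)\big)\qquad(u\in\mathcal U).$$
The right side has expectation zero by exactness. The remaining $u_*$ follow by continuity. ∎

**The price of approximate exactness.** An impossibility at zero bias would matter little if a tiny bias were cheap. The usual guarantees for stochastic gradient methods scale with the square of the Lipschitz constant of $f$, so we bound this constant from below.

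Let $\mathcal X=\mathcal Y=(0,1)^d$, let $c=|x-y|^2/2$, and let $\mu$ be uniform. Put
$$\mathcal V=\{u\in C_c^\infty(\mathcal X):\|\nabla^2u\|_{\rm op}\le\tfrac12\}.$$
For $u\in\mathcal V$, the map $T_u=\mathrm{id}-\nabla u$ is a diffeomorphism of the cube, and $\nu_u=T_{u\#}\mu$ has density at most $2^d$. We say that an objective has *bias at most $\delta$* if, for all $u,u_*\in\mathcal V$ and all $v$,
$$F(u,v;\mu,\nu_{u_*})\le F(u_*,u_*^c;\mu,\nu_{u_*})-\|T_u-T_{u_*}\|_{L^2(\mu)}^2+\delta.\tag{12}$$
In words, suboptimality controls the squared error of the map up to $\delta$.

**Theorem 3.** *Fix $d,m,q$. Let $f(u,v;\omega,\zeta)$ be concave and depend on the values ($\iota=0$), or on the values and gradients ($\iota=1$), of $u$ and $v$ at $q$ points determined by $(\omega,\zeta)$. Suppose that $f$ is $G$-Lipschitz in these numbers and satisfies (12). Then, for small $\delta>0$,*
$$G\ge c_{d,m,q}\,\delta^{-(d-\iota)/2}.$$
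*For $\iota=0$, the order $\delta^{-d/2}$ is attained with $m=1$ and $q=2$.*

*Proof.* Let $\theta$ be uniform in a small fixed ball. Using a fixed cutoff, choose $u_\theta\in\mathcal V$ equal to $-\theta\cdot x$ on $[\frac14,\frac34]^d$, with Hessian norm at most $\frac14$.

Tile $[\frac13,\frac23]^d$ with cubes $K=x_K+\rho[0,1]^d$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with Hessian norm at most $\frac14$. With independent uniform signs $s_K$, set
$$u_*=u_\theta+\sum_Ks_K\,\rho^2\chi\big((\cdot-x_K)/\rho\big),\qquad v=u_*^c.$$
The map $T_{u_*}$ sends $K$ onto $K+\theta$. At a point $y$, the value and gradient of $v$ and the density of $\nu_{u_*}$ depend only on the sign of the cube containing $y-\theta$, if there is one.

Write the expectation over the batch as a Lebesgue integral, weighted by the product of these densities. The weight is at most $2^{dm}$. Call it a *collision* if $|y-\theta-z|\le\sqrt d\,\rho$ for some evaluation point $z$ of $u$ and some $y$ that is a target sample or an evaluation point of $v$. For fixed $(\omega,\zeta)$, a collision has probability $O(\rho^d)$ over $\theta$.

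If there is no collision, the signs seen by the evaluations of $u_*$ are independent of the weight and of the evaluations of $v$. By Jensen's inequality, the weighted average of $f(u_\theta,v)-f(u_*,v)$ over the signs is nonnegative. If there is a collision, this difference is at least $-CG\rho^{2-\iota}$.

Averaging (12) with $u=u_\theta$ therefore gives
$$-C'G\rho^{d+2-\iota}\le\delta-c'\rho^2.$$
Taking $\rho$ of order $\sqrt\delta$, with $c'\rho^2\ge2\delta$, proves the lower bound.

For the upper bound, use the dual of capacity-constrained transport [20]:
$$f=3\big[u(X)+v(Y)-L\,(u(X)+v(Y)-c(X,Y))_+\big].$$
Put $e=v(y)-u^c(y)$. The Hessian of $c(\cdot,y)-u$ is at most $\frac32I$, so
$$u(x)+v(y)-c(x,y)\ge e-\tfrac34|x-S_u(y)|^2.$$
For $e>0$, the integral in $x$ of the positive part is at least $c_d\,e\min(1,e^{d/2})$. For large $L$, it follows that $F(u,v)\le3J(u)+C_dL^{-2/d}$.

The same Hessian bound gives, at $y=T_{u_*}(x)$,
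$$c(x,y)-u(x)-u^c(y)\ge\tfrac13|\nabla u(x)-\nabla u_*(x)|^2.$$
Integrating yields $3(J(u_*)-J(u))\ge\|T_u-T_{u_*}\|^2_{L^2(\mu)}$, the usual stability of the semi-dual [21]. Finally $F(u_*,u_*^c)=3J(u_*)$. So (12) holds with $L$ of order $\delta^{-d/2}$. ∎

## 5 Time-dependent Potentials using RKHS

The preceding results concern objectives whose unknowns are the static potentials. One more variable is enough to escape them.

**An exact local objective.** Let $c=|x-y|^2/2$, and let $\mu,\nu$ have densities at most $M$ on $\Omega=[0,1]^d$. Let $W$ be the transport cost and $T$ the Brenier map. Define the Huber function
$$H(\xi)=\max_{|w|\le\sqrt d}\ \xi\cdot w-\tfrac12|w|^2.$$
For $\varphi\in C^1([0,1]\times\Omega)$, set
$$g(\varphi;x,y,t,z)=\varphi(1,y)-\varphi(0,x)-M\big(\partial_t\varphi(t,z)+H(\nabla\varphi(t,z))\big)_+.\tag{13}$$
This is concave in $\varphi$ and uses three evaluation points. Let $\mathcal G(\varphi)$ be its expectation for $x\sim\mu$, $y\sim\nu$ and $(t,z)$ uniform.

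**Proposition 2.** *We have $\sup_\varphi\mathcal G(\varphi)=W$. Moreover, with $X\sim\mu$, $V=T(X)-X$ and $X_t=X+tV$,*
$$W-\mathcal G(\varphi)\ge\frac12\int_0^1\mathbb E\,\big|V-\nabla H(\nabla\varphi(t,X_t))\big|^2dt.\tag{14}$$

*Proof.* For $|w|\le\sqrt d$, strong concavity in the definition of $H$ gives
$$\xi\cdot w\le H(\xi)+\tfrac12|w|^2-\tfrac12|w-\nabla H(\xi)|^2.$$
Apply this with $w=V$ to
$$\varphi(1,T(X))-\varphi(0,X)=\int_0^1(\partial_t\varphi+\nabla\varphi\cdot V)(t,X_t)\,dt.$$
By displacement convexity of the $L^p$ norms [16], the law of $X_t$ has density at most $M$. So the expected integral of $\partial_t\varphi+H(\nabla\varphi)$ along $X_t$ is at most the expected penalty in (13). This proves (14).

For the supremum, let $u$ be a Lipschitz Kantorovich potential on $\Omega$, and put
$$\varphi(t,z)=\min_{x\in\Omega}\ \frac{|z-x|^2}{2t}-u(x).$$
This Hopf–Lax function is locally Lipschitz on $(0,\infty)\times\mathbb R^d$ and solves $\partial_t\varphi+\frac12|\nabla\varphi|^2=0$ a.e. It equals $u^c$ at $t=1$ and tends uniformly to $-u$ on $\Omega$ as $t\to0$. Shift time slightly and mollify. Convexity and $H\le\frac12|\cdot|^2$ make the penalty vanish, while the boundary terms tend to $W$. ∎

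**Stochastic optimization.** Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) of $C^1$ functions on $[0,1]\times\Omega$, with $|\varphi|,|\nabla_{t,z}\varphi|\le\kappa_0\|\varphi\|_{\mathcal H}$. Then $g$ is $G$-Lipschitz on $\mathcal H$, with $G=\kappa_0(2+M(1+\sqrt d))$. A supergradient $\partial g$ is a combination of two kernel functions and of first derivatives of a third.

> **Algorithm 1: Kernel SGD for unregularized OT**
>
> Set $\varphi_1=0$ and $\eta=1/(G\sqrt n)$. For $l=1,\dots,n$:
>
> 1. Sample $x_l\sim\mu$, $y_l\sim\nu$, and $(t_l,z_l)$ uniformly. Let $g_l$ be the corresponding function (13).
> 2. Set $\varphi_{l+1}=\varphi_l+\eta\,\partial g_l(\varphi_l)$.
>
> Return $\hat W=\frac1n\sum_lg_l(\varphi_l)$ and $\bar\varphi=\frac1n\sum_l\varphi_l$.

**Theorem 4.** *Let $\mu,\nu$ have densities at most $M$ on $\Omega$.*

*(a) For $\varphi\in\mathcal H$, put $e_n=W-\mathcal G(\varphi)+G(1+\|\varphi\|_{\mathcal H}^2)/(2\sqrt n)$. Then*
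$$\mathbb E[W-\mathcal G(\bar\varphi)]\le e_n,\qquad\mathbb E|\hat W-W|\le5e_n.$$
*In particular, both errors tend to zero if $\mathcal H$ is dense in $C^1$.*

*(b) Suppose that $T=\nabla\Phi$, where $\Phi\in C^s(\mathbb R^d)$ has Hessian between two positive multiples of the identity and $s>(d+3)/2$ is an integer. For a spline wavelet kernel, Algorithm 1 has $\mathbb E|\hat W-W|=O(n^{-1/2})$ and uses $O(n\log^2n)$ operations. The constants depend on $d,s,M$ and $\Phi$.*

*Proof.* (a) Expanding the square and using concavity gives
$$\mathbb E\|\varphi_{l+1}-\varphi\|^2\le\mathbb E\|\varphi_l-\varphi\|^2+2\eta\,\mathbb E[\mathcal G(\varphi_l)-\mathcal G(\varphi)]+\eta^2G^2.$$
Summing shows that $\frac1n\sum_l\mathbb E[W-\mathcal G(\varphi_l)]\le e_n$. The first bound follows by concavity.

Since $\mathcal G\le W$, the same recursion gives $\mathbb E\|\varphi_l-\varphi\|^2\le2\sqrt n\,e_n/G$. Hence $\mathbb E\|\varphi_l\|^2\le8\sqrt n\,e_n/G$. Now $|g_l(\varphi_l)|\le G\|\varphi_l\|$, and the variables $g_l(\varphi_l)-\mathcal G(\varphi_l)$ are martingale differences. Their average has variance at most $8Ge_n/\sqrt n\le16e_n^2$. This gives the second bound.

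(b) Define $\varphi^*$ along characteristics by
$$\varphi^*\big(t,(1-t)x+t\nabla\Phi(x)\big)=\Phi(x)-\tfrac12|x|^2+\tfrac t2|\nabla\Phi(x)-x|^2.$$
Its spatial gradient at this point is $\nabla\Phi(x)-x$, and $\partial_t\varphi^*=-\frac12|\nabla\varphi^*|^2$. By the inverse function theorem, $\varphi^*$ is $C^s$ near $[0,1]\times\Omega$. It satisfies $\mathcal G(\varphi^*)=W$.

Take compactly supported, $L^2$-normalized spline wavelets $\psi_{a,b}$ on $\mathbb R^{d+1}$, where $a\ge0$ is the level. For sufficiently high order, the functions $2^{-as}\psi_{a,b}$ form a Riesz basis of $H^s$ [22]. Use those with $a\le\lceil\log_2n\rceil$ as the features of the kernel.

At each point, $O(1)$ features per level are nonzero. Their $C^1$ norms are $O(2^{-a(s-(d+3)/2)})=O(2^{-a/2})$. Hence $\kappa_0=O(1)$. Truncating the expansion of a compactly supported extension of $\varphi^*$ gives an element of bounded $\mathcal H$-norm with $C^1$ error $O(n^{-1/2})$. So $e_n=O(n^{-1/2})$.

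Each step reads and updates $O(\log n)$ coefficients, which we store in a balanced search tree. ∎

## Conclusion

In dimension at least two, exactness and concavity of each sample objective determine the semi-dual near any regular problem. A solver with a fixed batch size must therefore evaluate $c$-transforms, accept a bias, give up concavity for individual samples, or optimize something other than the static potentials. Section 5 shows that the last option works for the quadratic cost when a density bound is known.

Two limits should be kept in mind. The classification does not cover batches of unbounded random size, nor objectives that are concave only after averaging over the samples. And the constants of Theorem 4, in particular $M$, can be exponential in $d$, so it is not a polynomial-time guarantee in high dimension.

## Appendix A: Regular Potentials

**Proof of (G1)–(G3).** Extend $u-u_0$ by zero outside $\mathcal X$. By (1), minimizers of $c(\cdot,y)-u$ are close to $T_0^{-1}(y)$ when $\mathcal U$ is small. The function is uniformly strongly convex near that point. So the minimizer is unique, and the implicit function theorem applies to
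$$\nabla_xc(z,y)=\nabla u(z).$$
It gives (G2), and shows that $S_u$ depends continuously on $u$ in $C^{k-1}$.

The map $S_u$ is $C^1$-close to $T_0^{-1}$ and agrees with it outside $\mathcal Y$. It is therefore a diffeomorphism from $\mathcal Y$ onto $\mathcal X$. The identity $\nabla u^c(y)=\nabla_yc(S_u(y),y)$ gives continuity of $u^c$ in $C^k$. If $u-u_0\in C_c^\infty(\mathcal X)$, then $u^c-v_0\in C_c^\infty(\mathcal Y)$. This completes (G1).

Differentiating the first-order condition in $y$ shows that $\nabla^2_{xy}c$ is invertible on the graph of $T_0$. Near that graph, $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$ are thus injective, which gives (G3).

**Negligible sets.** We use a version of the null sets of [23]. Fix a sequence $(e_n)$ dense in the unit ball of $E$, and let the $\theta_n$ be independent and uniform on $[-1,1]$. A Borel set is negligible if, for every $u$ and every $\epsilon>0$, the series
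$$u+\epsilon\sum_n2^{-n}\theta_ne_n$$
avoids it almost surely. Conditioning on all but finitely many $\theta_n$ and using Fubini's theorem gives the following facts.

1. A proper closed affine subspace is negligible. So is the preimage of a Lebesgue null set under a $C^1$ submersion.
2. A continuous concave function is differentiable along every $e_n$, and hence Gateaux differentiable, outside a negligible set.
3. A locally Lipschitz function on $\mathcal U$ with a constant derivative outside a negligible set is affine.
4. Given a negligible set $\mathcal N$ and countably many finite-dimensional subspaces $V$, there is a countable dense set of points $u$ such that a.e. point of each $u+V$ avoids $\mathcal N$.

For one potential, facts 1 and 2 show that the potentials that are not regular for a given $(\omega,\zeta)$ form a negligible set.

For two potentials, the derivative of $u\mapsto\mathcal J(u,u^c)$ sends $h$ to the derivatives of $h$ on $A$ and of $-h\circ S_u$ on $B$. It is onto when $S_u(B)\cap A=\emptyset$, so the map is a submersion on $\mathcal U_{\omega,\zeta}$. A concave function on a Euclidean space is differentiable a.e., and fact 1 gives the same conclusion.

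A last application of Fubini's theorem shows that, outside one negligible set $\mathcal N$, every $u$ is regular for a.e. $(\omega,\zeta)$.
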